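\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\spn}{\operatorname{sp}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tc}{t_{\mathrm{c}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tunif}{t_{\mathrm{unif}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Conditioning, Coupling and the Convergence Rate of Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mustafin, Pakharev, Olshevsky and Paschalidis showed that Value Iteration (VI) contracts the span of its error faster than the discount factor $\gamma$ when the optimal policy is unique, irreducible and aperiodic. We replace this assumption by two quantities defined for every finite Markov Decision Process (MDP): the condition number $\kappa$ of the Bellman equation and a coupling time $\tc$ of the optimal actions. Standard VI halves the span of its error within $\mathcal O(\kappa(\kappa+\tc))$ iterations, with no further dependence on $\gamma$, the number of states, the action gaps or the transition probabilities. On every instance, $\Omega(\min\{\kappa+\tc,1/(1-\gamma)\})$ iterations are needed. A constant learning rate improves the upper bound to $\mathcal O((\kappa(\kappa+\tc))^{2/3})$. If all stationary policies mix in time $\tunif$, the worst-case halving time is $\Theta(\tunif^2)$ for standard VI and $\Theta(\tunif^{4/3})$ with a learning rate. The best previous bound in the latter case was $\mathcal O(\tunif^2)$.
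\end{abstract}

\section{Introduction}

\subsection{History of the Subject and Previous Works}

Value Iteration goes back to \citet{bellman}. Its error contracts by the factor $\gamma$ at each step, a guarantee that disappears as $\gamma\to1$. Greedy policies ignore constant shifts of the values, so it is enough to control the span of the error, which often decays much faster \citep{puterman}.

One classical explanation is that a power of the Bellman operator may be a span contraction \citep{white,fst}. The usual sufficient conditions concern products of transition matrices along arbitrary sequences of policies. The joint spectral radius bound of \citet{lee} improves on $\gamma$ under a condition of the same type. Such conditions can fail even if every stationary policy mixes quickly (Appendix~\ref{app:five}). Another line of work is asymptotic. \citet{morton} related the eventual rate to the spectrum of the optimal chain, and \citet{sf} showed that undiscounted VI converges geometrically whenever it converges.

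Following \citet{connected}, \citet{source} obtained a global bound from an assumption on the optimal policy alone. Suppose that this policy is unique and that its matrix $P^*$ is irreducible and aperiodic. Their main theorem says that the error $V_t$ satisfies
\begin{equation}\label{eq:source}
\spn(V_N)\le\gamma^N\tau\spn(V_0),\qquad
\tau=1-\frac{n\,\omega\,\delta^N}{\gamma^N\prod_{t=1}^N\spn(V_t)}.
\end{equation}
Here $n$ is the number of states, $N\le n^2-2n+2$ is such that $(P^*)^N$ is positive, $\omega$ is the least entry of $(P^*)^N$, and $\delta$ is the least action gap. \citet{revisit} extended the argument to unichain aperiodic optimal policies and to average reward.

The closest recent work is that of \citet{zc}, who study the condition number $\kappa$ of the average-reward Bellman equation; see also \citet{kar}. They show that $\kappa=\mathcal O(\tunif)$ and that VI with learning rate $1/2$ converges geometrically on the time scale $\kappa^2$. For a different algorithm, restarted Halpern iteration, they obtain the time scale $\kappa$. These bounds do not cover standard VI, whose span error can stay constant on a well-conditioned periodic chain.

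\subsection{Motivation and Contribution}

The factor $\tau$ in \eqref{eq:source} deteriorates when an action is nearly optimal or a state is rarely visited, although neither feature need slow the algorithm down. We look for a bound that uses only quantities which do slow it down, on every instance. Two such quantities suffice: $\kappa$, and the time $\tc$ in which optimal actions can bring any two initial states within total variation distance $1/2$. The latter is at most the mixing time of any optimal policy.

\begin{itemize}
\item We prove the inequality in \eqref{eq:source} with
\[
N=\mathcal O\big(\kappa(\kappa+\tc)\big),\qquad \tau=1-\gamma^N/2,
\]
so that $\gamma^N\tau\le1/2$ (Theorem~\ref{thm:main}). Neither uniqueness nor irreducibility is needed. Finiteness of $\kappa$ and $\tc$ is necessary and sufficient for convergence faster than $\gamma$.
\item The same theorem shows that $\kappa/2$ and $\tc$ are lower bounds on the undiscounted halving time of each MDP. Our upper bound is therefore never more than a constant times the square of the true value.
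\item For VI with a constant learning rate, we improve the time scale of \citet{zc} from
\[
\mathcal O(\kappa^2)\quad\text{to}\quad
\mathcal O\Big(\min\big\{\kappa^2,\ (\kappa(\kappa+\tc))^{2/3}\big\}\Big)
\]
when the Bellman solution is unique up to constants (Theorem~\ref{thm:lr}).
\item Both upper bounds are optimal, up to constants, for all prescribed bounds on $\kappa$ and $\tc$. For uniformly mixing MDPs they give $\tunif^2$ and $\tunif^{4/3}$, and these orders are optimal too (Theorem~\ref{thm:lower}). All our hard instances satisfy the assumption of \citet{source}.
\end{itemize}

\section{Mathematical Setting}

\subsection{Basic MDP setting}

We use the conventions of \citet{source}. There are $n\ge2$ states and finitely many actions. An action $a$ belongs to one state $\st(a)$ and has a reward $r^a$ and a row vector $p^a$ of transition probabilities. A \textbf{policy} $\pi$ selects one action in each state and has transition matrix $P_\pi$. A \textbf{strategy} may also use the history and randomize. The state at time $t$ is $X_t$.

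Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $\spn(v)=\max v-\min v$. For distributions $\nu,\nu'$ we put $\TV(\nu,\nu')=\max_{v\in[0,1]^n}(\nu-\nu')v$. The letters $C$ and $c$ denote positive absolute constants, which we do not optimize.

We work with the \textbf{normalized} MDP. For $\gamma<1$ and optimal values $V^*$, this means replacing $r^a$ by the advantage $r^a+\gamma p^aV^*-V^*(\st(a))$ and subtracting $V^*$ from the iterates. We also allow $\gamma=1$ when the average-reward optimality equation has a solution with constant gain $g^*$ and bias $h^*$. The advantage is then $r^a-g^*+p^ah^*-h^*(\st(a))$, and the iterates are measured from $h^*$ modulo constants.

After normalization the iterates are the errors, all rewards are nonpositive, and each state has an action of reward zero. We call these actions \textbf{optimal}, as well as the policies and strategies that use no others. Let $\delta$ be the least value of $|r^a|$ over the remaining actions, with $\delta=1$ if there are none.

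By a \textbf{Bellman operator} we mean the undiscounted operator of a normalized MDP,
\[
Fv(s)=\max_{\st(a)=s}\,(r^a+p^av).
\]
It is monotone and coordinatewise convex, commutes with adding constants, and fixes $0$. Hence it is nonexpansive in $\|\cdot\|_\infty$ and in $\spn$, and $\min v\le Fv\le\max v$. The residual $Fv-v$ is nonpositive where $v$ is largest and nonnegative where $v$ is smallest, so
\begin{equation}\label{eq:res}
\|Fv-v\|_\infty\le\spn(Fv-v)\le2\spn(v).
\end{equation}
Let $G$ be the operator obtained from $F$ by keeping only optimal actions. It is positively homogeneous, and
\begin{equation}\label{eq:local}
Fv=Gv\quad\text{whenever }\spn(v)\le\delta,
\end{equation}
because every other action then has $r^a+p^av\le\min v$.

\subsection{Algorithms}

\textbf{Standard VI} is the iteration $V_{t+1}=TV_t$, where $Tv=F(\gamma v)$. By backward induction,
\begin{equation}\label{eq:dp}
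T^tv(x)=\max_{\text{strategies}}\E_x\Big[\sum_{i<t}\gamma^ir_i+\gamma^tv(X_t)\Big],
\end{equation}
where $r_i$ is the reward collected at time $i$. Setting $\gamma=1$ gives the formula for $F^t$.

\textbf{VI with learning rate} $\alpha\in(0,1)$ is $V_{t+1}=(1-\alpha)V_t+\alpha TV_t$. Its undiscounted operator $F_\alpha=(1-\alpha)\mathrm{Id}+\alpha F$ is again a Bellman operator. Let $J\sim\mathrm{Bin}(t,\alpha)$, and let $\nu_i$ be the law of $X_i$ under an optimal strategy started at $x$. Then
\begin{equation}\label{eq:coin}
\E[\nu_Jv]\le F_\alpha^tv(x)\le\E[F^Jv(x)].
\end{equation}
Indeed, $F_\alpha^tv$ is the value of the problem in which a visible coin decides, before each step, whether the process moves or waits at no cost. Following the given strategy on the moving steps proves the left inequality. The right one follows from convexity of $F$ by induction on $t$.

\section{Removing the Discount Factor $\gamma$}

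Fix a radius $R\in(0,\infty]$ with $R\ge\spn(V_0)$. The choice $R=\infty$ gives statements that are uniform over all initializations.

\begin{definition}
The \textbf{halving time} $N(H)$ of a map $H$ is the least $N$ such that $\spn(H^Nv)\le\spn(v)/2$ whenever $\spn(v)\le R$. It is infinite if there is no such $N$.
\end{definition}

The next lemma shows that $N(F)$ determines the discounted halving time up to a constant factor.

\begin{lemma}\label{lem:discount}
Let $\gamma\in(0,1]$.
\begin{enumerate}
\item For every integer $N\ge N(F)$, standard VI satisfies $\spn(V_N)\le\gamma^N(1-\gamma^N/2)\spn(V_0)$.
\item $\min\big\{\frac{N(F)}2,\frac1{5(1-\gamma)}\big\}\le N(T)\le\min\big\{N(F),\lceil\frac1{1-\gamma}\rceil\big\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Shift $V_0$ so that $\max V_0=0$. Put $\rho=\spn(V_0)$ and $U=F^N(\gamma^NV_0)$. Then $\min U\ge-\gamma^N\rho$ and $\spn(U)\le\gamma^N\rho/2$. The rewards and $V_0$ are nonpositive, so a termwise comparison in \eqref{eq:dp} gives $U\le V_N\le\gamma^NU$. Therefore
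\[
\spn(V_N)\le\gamma^N\spn(U)-(1-\gamma^N)\min U\le\gamma^N(1-\gamma^N/2)\rho .
\]
(2) The upper bound follows from (1), the inequality $x(1-x/2)\le1/2$, and $\spn(Tv)\le\gamma\spn(v)$. For the lower bound, nonexpansiveness gives
\[
\spn(T^{t+1}v-F^{t+1}v)\le\spn(T^tv-F^tv)+(1-\gamma)\spn(T^tv).
\]
Thus $\spn(T^tv-F^tv)\le t(1-\gamma)\spn(v)$. If $t=N(T)$ is finite and $t(1-\gamma)\le1/5$, then $\spn(F^tv)\le0.7\spn(v)$ whenever $\spn(v)\le R$. Applying this twice gives $N(F)\le2t$.
\end{proof}

\section{Analysis of Value Iteration}

\subsection{Our Approach}

\begin{definition}
The \textbf{condition number} is
\[
\kappa=\sup\Big\{\frac{\spn(v)}{\spn(Fv-v)}:\ 0<\spn(v)\le R\Big\}\in[1/2,\infty].
\]
The \textbf{coupling time} $\tc\in[1,\infty]$ is the least $t$ with the following property: for any states $x,y$ there are optimal strategies, one from $x$ and one from $y$, whose laws at time $t$ are within total variation distance $1/2$.
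\end{definition}

If $R=\infty$ and the Bellman solution is unique up to constants, then $\max\{1,\kappa\}$ is the value condition number of \citet[Definition 5.3]{zc}.

We do not try to minorize a product of transition matrices. Instead we follow moving averages of the iterates. Coupling shows that these averages have a small excess on the states where one particular iterate is nearly maximal. Averaging makes the excess persist for order $\kappa$ steps. The first lemma shows that a persistent excess spreads to all states, unless its maximum decays under the operator. Its proof uses two standard devices, a penalized upper envelope and a resolvent.

In this subsection $H$ is a Bellman operator and $k\ge1$ is an integer such that
\begin{equation}\label{eq:cond}
\spn(v)\le k\spn(Hv-v)\quad\text{whenever }\spn(v)\le R.
\end{equation}
We put $W=88k$.

\begin{lemma}\label{lem:spread}
Let $0<h\le R$ be finite and let $u\in[0,h]^n$. Suppose that vectors $y_0,\dots,y_W$ satisfy $y_i\ge u$ for $i\le W$ and $y_{i+1}\ge Hy_i$ for $i<W$. Then
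\[
\min y_W\ge\max H^Wu-h/2 .
\]
\end{lemma}

\begin{proof}
Set $L=64k$, $\eta=h/L$ and $\beta=1/(8k)$, and define coordinatewise
\[
q=\max_{0\le i\le L}\big(H^iu-(L-i)\eta\big).
\]
We have $0\le H^Lu\le q\le h$. The term $i=0$ equals $u-h\le0$, so omitting it does not change $q$. For $1\le i\le L$, monotonicity gives $Hq\ge H^iu-(L-i+1)\eta$. Hence
\begin{equation}\label{eq:sub}
Hq\ge q-\eta .
\end{equation}
For $t\ge L\ge i$ we have $y_t\ge H^iy_{t-i}\ge H^iu$. Thus $y_t\ge q$ for $L\le t\le W$.

The map $\Psi(v)=(1-\beta)Hv+\beta q$ is a monotone contraction in $\|\cdot\|_\infty$ and preserves $[0,h]^n$. Let $z\in[0,h]^n$ be its fixed point. By \eqref{eq:sub}, $\Psi(q-\eta/\beta)\ge q-\eta/\beta$. Iterating this gives $z\ge q-\eta/\beta=q-h/8$. Also $Hz-z=\beta(Hz-q)$ has span at most $2\beta h$, so \eqref{eq:cond} gives $\spn(z)\le h/4$. Consequently
\[
\min z\ge\max q-\tfrac38h\ge\max H^Lu-\tfrac38h\ge\max H^Wu-\tfrac38h .
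\]
Finally, $y_{t+1}\ge\max(Hy_t,q)\ge\Psi(y_t)$ for $L\le t<W$, and $y_L\ge0\ge z-h$. It follows that
\[
y_W\ge\Psi^{24k}(z-h)=z-(1-\beta)^{24k}h\ge z-h/8. \qedhere
\]
\end{proof}

The second lemma creates the excess. Its parameter $b$ measures how long the iterates stay nearly unchanged; the value $b=1$ is always allowed.

\begin{lemma}\label{lem:core}
Let $v_t=H^tv_0$, where $v_0\in[0,\rho]^n$ and $0<\rho\le R$ is finite. Let $j,b\ge1$ be integers such that:
\begin{enumerate}
\item[(a)] for any states $x,y$ there are distributions $\nu,\nu'$ with $\TV(\nu,\nu')\le3/4$ for which $H^jv(x)\ge\nu v$ and $H^jv(y)\ge\nu'v$ for all $v$;
\item[(b)] $\|v_{t+i}-v_t\|_\infty\le\rho/64$ for all $t\ge0$ and $0\le i<b$.
\end{enumerate}
Then $\spn(v_N)\le7\rho/8$ for all $N\ge C(k+j)(1+k/b)$.
\end{lemma}

\begin{proof}
By rescaling the rewards and $R$ we may take $\rho=1$. By decreasing $b$ we may assume $b\le k$. Put
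\[
D=W+b,\qquad \Delta=j+W,\qquad h=\frac b{16D}\le\frac1{32},
\]
and define
\[
A_t=\frac1D\sum_{i=0}^{D-1}v_{t+i},\qquad a_t=\min A_t,\qquad M_t=\max v_t .
\]
Convexity gives $A_{t+1}\ge HA_t$. So $a_t$ is nondecreasing, $M_t$ is nonincreasing, and both lie in $[0,1]$. Fix $t\ge0$ and let $s=t+\Delta$. We claim that
\begin{equation}\label{eq:round}
\spn(v_s)>7/8\quad\Longrightarrow\quad (a_s-a_t)+(M_s-M_{s+\Delta})\ge h/2 .
\end{equation}

Let $B=\{x:v_s(x)\ge M_s-h\}$. Take $x\in B$, a minimizer $y$ of $v_s$, and the corresponding $\nu,\nu'$ from (a). The numbers
\[
d_l=v_l(x)-\nu v_{l-j},\qquad l\ge j,
\]
are nonnegative. Moreover $\nu v_{s-j}\le\nu'v_{s-j}+3/4\le v_s(y)+3/4$, so $d_s\ge1/8-h$. By (b),
\[
d_l\ge\tfrac18-h-\tfrac2{64}\ge\tfrac1{16}\qquad\text{for }s\le l<s+b.
\]
For each $0\le i\le W$, the window of $D$ indices defining $A_{t+j+i}$ contains these $b$ indices. Averaging $d_l$ over the window gives
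\[
A_{t+j+i}(x)\ge\nu A_{t+i}+\frac b{16D}\ge a_t+h .
\]
This holds for all $x\in B$, and the other coordinates of $A_{t+j+i}$ are at least $a_t$.

Lemma~\ref{lem:spread} therefore applies to $y_i=A_{t+j+i}-a_t$ and $u=h\mathbf 1_B$. The definition of $B$ gives $u\ge v_s-M_s+h$, and hence
\[
a_s-a_t=\min y_W\ge\max H^Wu-h/2\ge M_{s+W}-M_s+h/2 .
\]
Since $M_{s+W}\ge M_{s+\Delta}$, this proves \eqref{eq:round}.

Now suppose that $\spn(v_{m\Delta})>7/8$. Spans do not increase, so \eqref{eq:round} applies to $t=0,\Delta,\dots,(m-1)\Delta$. Both differences telescope, which gives $mh/2\le2$. Thus $m\le64D/b\le5696\,k/b$, and the lemma follows.
\end{proof}

\subsection{Convergence Analysis}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every normalized MDP and every $R\in(0,\infty]$,
\begin{equation}\label{eq:main}
\max\{\kappa/2,\ \tc\}\ \le\ N(F)\ \le\ C\,\kappa\,(\kappa+\tc).
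\end{equation}
If $\kappa$ and $\tc$ are finite, then for $N=N(F)$, every $\gamma\in(0,1]$ and every $V_0$ with $\spn(V_0)\le R$, standard VI satisfies
\[
\spn(V_N)\le\gamma^N\tau\spn(V_0)\le\tfrac12\spn(V_0),\qquad \tau=1-\gamma^N/2 .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Assume that $\kappa$ and $\tc$ are finite. Given $v$ with $0<\spn(v)\le R$, apply Lemma~\ref{lem:core} with
\[
H=F,\quad k=\lceil\kappa\rceil\le2\kappa,\quad j=\tc,\quad b=1,\quad v_0=v-\min v,\quad\rho=\spn(v).
\]
Optimal strategies collect zero reward, so condition (a) follows from \eqref{eq:dp} and the definition of $\tc$. The span therefore shrinks by the factor $7/8$ within $\mathcal O(\kappa(\kappa+\tc))$ steps. Six repetitions halve it.

\emph{Lower bounds.} Assume that $N=N(F)$ is finite. If $\spn(v)\le R$, then
\[
\spn(v)\le\spn(F^Nv)+\sum_{i<N}\spn(F^{i+1}v-F^iv)\le\tfrac12\spn(v)+N\spn(Fv-v).
\]
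Hence $\kappa\le2N$. \citet{zc} use the same telescoping for multistep contractions.

For $\tc$ we use a duality familiar from ergodicity coefficients of sets of stochastic matrices \citep{skulj}. Let $\mathcal D_x$ be the set of laws of $X_N$ under optimal strategies from $x$. It is the convex hull of the finitely many laws given by deterministic optimal strategies, and $G^Nv(x)=\max_{\nu\in\mathcal D_x}\nu v$. By \eqref{eq:local} and homogeneity, $\spn(G^Nv)\le1/2$ for all $v\in[0,1]^n$. Fix $x,y$ and $\nu\in\mathcal D_x$. The minimax theorem gives
\[
\min_{\nu'\in\mathcal D_y}\TV(\nu,\nu')
=\max_{v\in[0,1]^n}\big(\nu v-G^Nv(y)\big)
\le\max_{v\in[0,1]^n}\big(G^Nv(x)-G^Nv(y)\big)\le\tfrac12 .
\]
Thus $\tc\le N$. The last assertion of the theorem is Lemma~\ref{lem:discount}.
\end{proof}

Both parameters can be bounded by familiar Markov chain quantities. Let $\tmix(\pi)$ be the least $t$ for which any two rows of $P_\pi^t$ are within total variation distance $1/2$. Up to a constant factor, this is the usual mixing time. Put $\tunif=\max_\pi\tmix(\pi)$.

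\begin{lemma}\label{lem:params}
For every $R\in(0,\infty]$ and every optimal policy $\pi^*$,
\[
\tc\le\tmix(\pi^*),\qquad \kappa\le t_{\mathrm{hit}}(\pi^*),\qquad \kappa\le8\,\tunif ,
\]
where $t_{\mathrm{hit}}(\pi^*)$ is the largest expected time to reach one state from another under $\pi^*$.
\end{lemma}

\begin{proof}
The first bound is immediate. Bounds on $\kappa$ of these two kinds are due to \citet{zc}. Appendix~\ref{app:params} gives short proofs in our conventions.
\end{proof}

In particular, Theorem~\ref{thm:main} applies with $R=\infty$ as soon as one optimal policy is irreducible and aperiodic. This includes the setting of \eqref{eq:source}. Note that $\kappa$ and $\tc$ are computed from the advantages, which change with $\gamma$ if the original rewards are held fixed. The bounds in terms of $\tunif$ involve only the transitions.

\begin{corollary}\label{cor:iter}
Let $\gamma<1$. Standard VI, stopped when $\spn(V_t-V_{t-1})\le\epsilon(1-\gamma)/\gamma$, returns a greedy policy whose values are within $\epsilon$ of optimal after
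\[
\mathcal O\left(\min\Big\{\kappa(\kappa+\tc),\ \frac1{1-\gamma}\Big\}\,
\log\Big(2+\frac{\spn(V_0)}{\epsilon(1-\gamma)}\Big)\right)
\]
iterations.
\end{corollary}

\begin{proof}
We have $\spn(V_t-V_{t-1})\le2\spn(V_{t-1})$, so Theorem~\ref{thm:main} and Lemma~\ref{lem:discount} bound the stopping time. Let $\pi$ be greedy for $V_t$ and let $d=TV_t-V_t$. Monotonicity of $T$ and of the evaluation operator of $\pi$ gives the standard bounds $V^*\le V_t+\max d/(1-\gamma)$ and $V^\pi\ge V_t+\min d/(1-\gamma)$. At the stopping time, $\spn(d)\le\gamma\spn(V_t-V_{t-1})\le\epsilon(1-\gamma)$.
\end{proof}

A learning rate makes consecutive iterates close. This permits a large $b$ in Lemma~\ref{lem:core} and lowers the exponent.

\begin{theorem}\label{thm:lr}
Let $\kappa<\infty$ and $\alpha\in(0,1)$. For a sufficiently large absolute constant $C$, put
\[
N=\left\lceil\frac{C}{\alpha^2(1-\alpha)}\,\min\Big\{\kappa^2,\ \big(\kappa(\kappa+\tc)\big)^{2/3}\Big\}\right\rceil .
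\]
Then $N(F_\alpha)\le N$. Moreover, for $\gamma\in[1/2,1]$ and $\spn(V_0)\le R$, VI with learning rate $\alpha$ satisfies
\[
\spn(V_N)\le\gamma_\alpha^N\big(1-\gamma_\alpha^N/2\big)\spn(V_0)\le\tfrac12\spn(V_0),\qquad\gamma_\alpha=1-\alpha+\alpha\gamma .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lr}.
\end{proof}

Combining the two theorems with Lemma~\ref{lem:params} gives the following.

\begin{corollary}\label{cor:unif}
Suppose that $\tunif<\infty$. For all rewards, all initializations and all $\gamma\in[1/2,1]$, standard VI halves the span of its error every $\mathcal O(\tunif^2)$ iterations. With learning rate $1/2$ it does so every $\mathcal O(\tunif^{4/3})$ iterations.
\end{corollary}

\citet{zc} state their rates for the Bellman residual. Passing between residual and error costs only a factor $2\kappa$ inside the logarithm.

\section{Value Iteration in Two Hard Families of MDPs}

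With one action per state, $N(F)=\tc$, so the left side of \eqref{eq:main} is attained. The right side is attained up to a constant as well, and so are the bounds of Theorem~\ref{thm:lr} (for fixed $\alpha$) and Corollary~\ref{cor:unif}.

\begin{theorem}\label{thm:lower}
Fix $R\in(0,\infty]$. In each case below there is a normalized MDP with the stated properties. It has at most two actions per state and a unique optimal policy, which is irreducible and aperiodic.
\begin{enumerate}
\item For any integers $k,m\ge1$: $\kappa\le6k$, $\tc\le m$, and for all $\alpha\in(0,1)$,
\[
N(F)\ge\tfrac14k(k+m),\qquad N(F_\alpha)\ge c\min\big\{k^2,(k(k+m))^{2/3}\big\}.
\]
\item For any integer $\ell\ge2$: every stationary policy, including the randomized ones, has mixing time at most $C\ell$, and for all $\alpha\in(0,1)$,
\[
N(F)\ge\ell^2/8,\qquad N(F_\alpha)\ge c\,\ell^{4/3}.
\]
\end{enumerate}
\end{theorem}

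\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In both families the process goes around a loop, and the terminal vector rewards being at a given place at a given time. A strategy that starts in the right phase can keep it at almost no cost. One that starts in a wrong phase must wait for a rare random correction. By Lemma~\ref{lem:discount}, the bounds on $N(F)$ also hold for discounted VI, up to constants, once $1/(1-\gamma)$ exceeds them.

\section{Conclusion}

The condition number and the coupling time determine the undiscounted halving time of standard VI to within a square on every finite MDP, and their worst-case effect is of order $\kappa(\kappa+\tc)$. A constant learning rate reduces this to at most its $2/3$ power. For uniformly mixing MDPs the exact worst-case exponents of $\tunif$ are $2$ and $4/3$. Both variants are therefore provably slower on this class than the restarted Halpern iteration of \citet{zc}.

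\appendix

\section{Additional Notes}

\subsection{When Convergence Is Faster than $\gamma$}

Qualitative criteria in terms of chain structure were given by \citet{sf} and \citet{hermans}. We record that the hypothesis of Theorem~\ref{thm:main} cannot be weakened.

\begin{corollary}
Let $R<\infty$. Then $\kappa$ and $\tc$ are both finite if and only if, for every nonconstant $V_0$, standard VI has $\spn(V_t)<\gamma^t\spn(V_0)$ for some $t$.
\end{corollary}

\begin{proof}
Consider the property
\[
(\ast)\qquad\text{there are $N$ and $\theta<1$ with }\spn(G^Nv)\le\theta\spn(v)\text{ for all }v.
\]
It implies that $N(F)$ is finite at every finite radius $R'$. Indeed, let $\lambda=\min\{1,\delta/R'\}$ and $\spn(v)\le R'$. Nonexpansiveness and \eqref{eq:local} give
\[
\spn(F^Nv)\le\spn(F^N(\lambda v))+(1-\lambda)\spn(v)\le\big(1-\lambda(1-\theta)\big)\spn(v).
\]
By Theorem~\ref{thm:main}, $(\ast)$ therefore implies both conditions of the corollary.

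Conversely, if $\kappa$ and $\tc$ are finite, then $(\ast)$ follows from Theorem~\ref{thm:main}, \eqref{eq:local} and homogeneity. Suppose instead that the second condition holds. When $\spn(V_0)\le\delta$ we have $V_t=\gamma^tG^tV_0$. By homogeneity, the increasing open sets $\{v:\spn(G^tv)<1\}$ cover the compact set $\{v:\min v=0,\ \max v=1\}$. One of them contains it, and compactness gives $(\ast)$.
\end{proof}

\subsection{Uniform Mixing without Mixing of Products}\label{app:five}

It is classical that products of mixing matrices need not mix; see \citet{wolfowitz}. The following example shows this for the policies of one MDP. Take five states with deterministic moves $1\to2$, $3\to4$ and $5\to1$. State $2$ moves to $3$ or $4$ with equal probabilities. State $4$ has two actions, $4\to5$ and $4\to1$. Both policies are unichain, with cycle lengths $\{4,5\}$ and $\{3,4\}$ respectively. So $\tunif<\infty$ and Corollary~\ref{cor:unif} applies.

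Now use $4\to5$ at even times and $4\to1$ at odd times. From state $1$ the process runs periodically through the sets $\{1\},\{2\},\{3,4\},\{4,5\}$. From state $3$ it runs through the same sets two steps ahead. The two laws have disjoint supports at all times, so none of these products contracts the span.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:params}}\label{app:params}

Let $v$ be nonconstant, with maximizer $x$ and minimizer $y$, and let $\eta=\spn(Fv-v)$. Let $\pi$ attain the maxima in $Fv$. By \eqref{eq:res} and the signs of the rewards,
\[
P_{\pi^*}v\le Fv\le v+\eta,\qquad P_\pi v\ge Fv\ge v-\eta .
\]
Suppose that $t_{\mathrm{hit}}(\pi^*)$ is finite, and run $\pi^*$ from $y$ until it reaches $x$. Optional stopping gives $v(x)\le v(y)+\eta\,t_{\mathrm{hit}}(\pi^*)$. Thus $\kappa\le t_{\mathrm{hit}}(\pi^*)$.

Next suppose that $t=\tunif$ is finite. Let $U=\{s:v(s)>(v(x)+v(y))/2\}$, and consider the policy that follows $\pi$ on $U$ and $\pi^*$ elsewhere. Start it at $x$ and stop at time $t$ or on leaving $U$, whichever comes first. At that moment the nonnegative quantity $v(x)-v(X)$ has expectation at most $\eta t$. Markov's inequality gives $\Prob_x(X_t\notin U)\le2\eta t/\spn(v)$. In the same way, $\Prob_y(X_t\in U)\le2\eta t/\spn(v)$. The two laws are within distance $1/2$, so $1-4\eta t/\spn(v)\le1/2$. Hence $\spn(v)\le8t\eta$. \qed

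\subsection{Proof of Theorem \ref{thm:lr}}\label{app:lr}

We use Theorem 1 of \citet{csv} with constant step size. It states that if $S$ is a nonexpansive self-map of a convex set of diameter $\rho$ in a normed space, and $x_{t+1}=(1-\alpha)x_t+\alpha Sx_t$, then
\begin{equation}\label{eq:csv}
\|Sx_t-x_t\|\le\frac{\rho}{\sqrt{\pi t\alpha(1-\alpha)}} .
\end{equation}
Let $\rho=\spn(v)\in(0,R]$ and $x_t=F_\alpha^t(v-\min v)$. We apply \eqref{eq:csv} to $S=F$ on $[0,\rho]^n$ with the norm $\|\cdot\|_\infty$.

\paragraph{The bound $\kappa^2$.} This part is the argument of \citet{zc}. Since $\spn(x_t)\le2\kappa\|Fx_t-x_t\|_\infty$, inequality \eqref{eq:csv} gives $N(F_\alpha)\le C\kappa^2/(\alpha(1-\alpha))$.

\paragraph{The exponent $2/3$.} Let $Q=\kappa(\kappa+\tc)\ge3/4$. If $\tc>\kappa^2$, then $\kappa^2\le Q^{2/3}$ and the previous bound suffices. So assume $\tc\le\kappa^2$. Then $\tc\le Q^{2/3}$ and $\kappa\le2Q^{2/3}$. We apply Lemma~\ref{lem:core} with
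\[
H=F_\alpha,\quad k=\lceil\kappa/\alpha\rceil,\quad j=\lceil2\tc/\alpha\rceil,\quad b=\lceil Q^{1/3}\rceil,\quad v_0=x_{t_0},\quad t_0=\Big\lceil\frac{64^2b^2}{1-\alpha}\Big\rceil .
\]
Condition \eqref{eq:cond} holds because $F_\alpha v-v=\alpha(Fv-v)$. For $t\ge t_0$, \eqref{eq:csv} gives $\|x_{t+1}-x_t\|_\infty\le\rho/(64b)$, which proves (b).

For (a), take the two strategies in the definition of $\tc$, and continue both after time $\tc$ with the same optimal policy. Their laws satisfy $\TV(\nu_i,\nu_i')\le1/2$ for all $i\ge\tc$. Let $J\sim\mathrm{Bin}(j,\alpha)$. The waiting time for $\tc$ successes has mean $\tc/\alpha$, so Markov's inequality gives $\Prob(J<\tc)\le1/2$. Hence $\nu=\E\nu_J$ and $\nu'=\E\nu'_J$ are within distance $3/4$. By \eqref{eq:coin} they satisfy (a).

The span thus falls to $7\rho/8$ within
\[
t_0+C(k+j)(1+k/b)
=\mathcal O\left(\frac{Q^{2/3}+\kappa+\tc}{\alpha^2(1-\alpha)}\right)
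=\mathcal O\left(\frac{Q^{2/3}}{\alpha^2(1-\alpha)}\right)
\]
steps. Six repetitions give the bound on $N(F_\alpha)$.

\paragraph{Discounting.} Put $\lambda=\gamma_\alpha/\gamma\ge1$ and $\alpha'=\alpha/\lambda$. For $\gamma\ge1/2$ we have $\alpha'\in[\alpha/2,\alpha]$. The map $\tilde Fv=\lambda F(v/\lambda)$ is the Bellman operator with all rewards multiplied by $\lambda$. Its coupling time is $\tc$, and its condition number at radius $R$ is at most $\kappa$. A direct computation gives
\[
(1-\alpha)V+\alpha F(\gamma V)=\tilde F_{\alpha'}(\gamma_\alpha V).
\]
So the iteration is standard VI for the Bellman operator $\tilde F_{\alpha'}$ with discount factor $\gamma_\alpha$. The bound just proved gives $N(\tilde F_{\alpha'})\le N$ after enlarging $C$. Lemma~\ref{lem:discount} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first treat MDPs in which all rewards are zero, and then add a small penalty to make the optimal policy unique.

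Call a zero-reward MDP an \textbf{$(\ell,\Lambda)$-clock} if it has $\ell\ge2$ distinguished states $0,\dots,\ell-1$ and an integer period $p\ge\ell$ with the following properties. For every integer $1\le w\le\ell/2$ and $I=\{0,\dots,w-1\}$:
\begin{enumerate}
\item[(C1)] for each residue $x$ modulo $p$, some initial state and strategy ensure that $X_t\in I$ at all times $t$ with $(x-t)\bmod p\in I$;
\item[(C2)] if $0\le y<\ell$ and $(y-t)\bmod p\notin I$, then every strategy from $y$ has $\Prob(X_t\notin I)\ge e^{-2tw/\Lambda}$.
\end{enumerate}

\begin{lemma}\label{lem:clock}
Take an $(\ell,\Lambda)$-clock and a policy $\pi^*$. Give reward $-\delta$ to all actions outside $\pi^*$. If $\delta>0$ is small enough, then
\[
N(F)>\Lambda/4,\qquad N(F_\alpha)>\min\big\{\ell^2/144,\ (\Lambda/48)^{2/3}\big\}\quad\text{for all }\alpha\in(0,1).
\]
\end{lemma}

\begin{proof}
First let $\delta=0$. Conditions (C1) and (C2) with $w=1$ give
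\begin{equation}\label{eq:slow}
\spn(F^t\mathbf 1_{\{0\}})\ge e^{-2t/\Lambda}\qquad\text{for all }t.
\end{equation}
The right side exceeds $3/5$ for $t\le\Lambda/4$.

Next let $N$ be an integer with $1\le N\le\min\{\ell^2/144,(\Lambda/48)^{2/3}\}$. Put $w=2\lceil2\sqrt N\rceil\le6\sqrt N\le\ell/2$. By Chebyshev's inequality, $J\sim\mathrm{Bin}(N,\alpha)$ lies with probability at least $15/16$ in some set $E$ of $w$ consecutive integers. Use (C1) with $x\equiv\max E$. The left inequality in \eqref{eq:coin} gives $\max F_\alpha^N\mathbf 1_I\ge15/16$.

The set $E+I$ has $2w-1<\ell$ elements, so some $y\in\{0,\dots,\ell-1\}$ avoids it modulo $p$. By (C2) and the right inequality in \eqref{eq:coin},
\[
F_\alpha^N\mathbf 1_I(y)\le\frac1{16}+\frac{2Nw}\Lambda\le\frac1{16}+\frac14 .
\]
Thus $\spn(F_\alpha^N\mathbf 1_I)\ge5/8$.

At $\delta=0$ the operators are homogeneous, so we may scale the test vectors to have span $\min\{1,R\}$. The penalty changes the $t$-th iterate by at most $t\delta$ in $\|\cdot\|_\infty$, for every $\alpha$. Only finitely many $t$ are involved. For small $\delta$, all the span ratios above therefore still exceed $1/2$.
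\end{proof}

Inequality \eqref{eq:slow} also shows that standard VI can need $\Omega(\Lambda\log(1/\epsilon))$ iterations to reduce the span by a given factor $\epsilon$, provided that $\delta$ and $1-\gamma$ are small enough.

\paragraph{First family.} Let $\ell=k+\lceil k^2/m\rceil$ and take the states $\mathbb Z/\ell\mathbb Z$. Each state $i$ has two actions. One moves to $i-1$. The other, which forms $\pi^*$, moves to $i-1$ with probability $1-1/m$ and to a uniformly random state otherwise. The matrix of $\pi^*$ is positive, and $\tc\le m$ because $(1-1/m)^m\le1/2$.

This is an $(\ell,\ell m)$-clock with $p=\ell$. The deterministic action gives (C1). For (C2), call $X_i+i\bmod\ell$ the phase at time $i$. It starts outside $t+I$, and it must enter $t+I$ for $X_t\in I$ to hold. At each step this has conditional probability at most $w/(\ell m)$. Now use $1-z\ge e^{-2z}$ on $[0,1/2]$. Since $\ell\ge k$ and $\ell m\ge k(k+m)$, Lemma~\ref{lem:clock} gives the claimed halving times.

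It remains to bound $\kappa$, for any $\delta>0$. Let $v$ have mean zero and put $\eta=\spn(Fv-v)$. Write $v^+,v^-$ for the positive and negative parts of $v$, and $M^\pm=\max v^\pm$. We have
\[
-v^-(i-1)\le(1-1/m)\,v(i-1)\le Fv(i)\le v^+(i-1).
\]
Together with \eqref{eq:res}, this gives $v^\pm(i-1)\ge v^\pm(i)-\eta$. Both parts vanish somewhere, so $M^\pm\le\ell\eta$. In particular $\eta>0$ unless $v=0$. At a minimizer of $v$ we get $-M^-+\eta\ge-(1-1/m)M^-$, so $M^-\le m\eta$. Summing around the cycle from a maximizer of $v$ gives
\[
\frac{(M^+)^2}{2\eta}\le\sum_{i=0}^{\ell-1}(M^+-i\eta)^+\le\sum_iv^+(i)=\sum_iv^-(i)\le\ell m\eta .
\]
Hence $\kappa\le\min\{2\ell,3\sqrt{\ell m}\}$. If $m\ge k$, then $\ell\le2k$. If $m<k$, then $\ell m\le3k^2$. In both cases $\kappa\le6k$, which proves part 1.

\paragraph{Second family.} There are line states $0,\dots,2\ell$ and side states $(d,i)$ with $1\le d\le\ell$ and $0\le i\le d$. The transitions are as follows.
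\begin{itemize}
\item For $i\ge1$, state $i$ moves to $i-1$ and state $(d,i)$ moves to $(d,i-1)$.
\item State $0$ moves to $(d,\xi d)$, where $d\in\{1,\dots,\ell\}$ and $\xi\in\{0,1\}$ are independent and uniform.
\item State $(d,0)$ has two actions $\zeta\in\{0,1\}$. Action $\zeta$ leads to the line state $2\ell-\zeta d$.
\end{itemize}
With $p=2\ell+2$, the return time to $0$ is $p+Z$, where $Z=(\xi-\zeta)d$. Let $\pi^*$ always choose $\zeta=0$. It is irreducible. It is aperiodic because the return times $p$ and $p+1$ both occur.

\emph{This is an $(\ell,\ell^2/2)$-clock.} A strategy can read $\xi$ from the history and choose $\zeta=\xi$. Every return then takes exactly $p$ steps and ends with the states $\ell,\ell-1,\dots,0$. Start at the line state $x$ if $0\le x\le2\ell$, and at $(1,0)$ with $\zeta=0$ if $x=2\ell+1$. This proves (C1).

For (C2), define the phase $X_i+i\bmod p$ at the times when $X_i$ is on the line. It changes only across an excursion through the side states, and then by $0$, $d$ or $-d$. The $2\ell$ numbers $\pm1,\dots,\pm\ell$ are distinct modulo $p$. So if the phase is outside $t+I$ when an excursion begins, at most $w$ values of $d$ allow it to enter $t+I$, whatever the strategy does. After each excursion the process needs more than $\ell/2$ steps to reach $I$. Thus $X_t\in I$ requires the phase to enter $t+I$ during one of the first $\lfloor2t/\ell\rfloor$ excursions, and
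\[
\Prob(X_t\notin I)\ge(1-w/\ell)^{2t/\ell}\ge e^{-4tw/\ell^2}.
\]
Lemma~\ref{lem:clock} now gives the claimed halving times.

\emph{Every stationary policy mixes in time $\mathcal O(\ell)$.} Under a stationary policy, possibly randomized, $\zeta$ is independent of $\xi$ given $d$. Successive values of $Z$ are therefore independent, with a common law $g$ satisfying
\[
g(0)=\tfrac12,\qquad g(d)+g(-d)=\tfrac1{2\ell}\quad(1\le d\le\ell).
\]
Write $\check g(z)=g(-z)$ and $\sigma=g*\check g$. Then $\sigma(z)\ge1/(4\ell)$ for all integers $|z|\le\ell$.

Let $|z|\le6\ell$. Put $S_0=0$ and $S_{12}=z$, and choose integers $S_1,\dots,S_{11}$ with $|S_i-iz/12|\le\ell/4$. There are at least $\lfloor\ell/2\rfloor\ge\ell/3$ choices for each. All increments have absolute value at most $\ell$, so
\begin{equation}\label{eq:conv}
\sigma^{*12}(z)\ge(\ell/3)^{11}(4\ell)^{-12}=c_0/\ell,\qquad c_0=3^{-11}4^{-12}.
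\end{equation}

Let $g_1$ be $g$ with its atom at zero removed, and let $f=g_1*g^{*12}$. Then $f\le g^{*13}$ and $f\le1/(2\ell)$. The function $g_1*\check g_1$ has total mass $1/4$ and is supported in $[-2\ell,2\ell]$. For every integer $|s|\le4\ell$, \eqref{eq:conv} therefore gives
\[
\sum_z\min\{g^{*13}(z),g^{*13}(z+s)\}
\ge2\ell\sum_zf(z)f(z+s)
=2\ell\,(g_1*\check g_1*\sigma^{*12})(s)\ge\frac{c_0}2 .
\]

From any state the chain reaches $0$ within $4\ell$ steps, and each return takes at most $4\ell$ steps. Run two copies from arbitrary states until each first reaches $0$. The two hitting times differ by at most $4\ell$. By the last display, we can couple the next thirteen returns so that, with probability at least $c_0/2$, the thirteenth occurs at the same time in both copies. On that event we let them move together afterwards.

Any two rows of the $56\ell$-step transition matrix are thus within total variation distance $1-c_0/2$. The largest distance between rows is submultiplicative under matrix products, so the mixing time is at most $C\ell$. This proves part 2. \qed

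\end{document}
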